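# Approximating Interval Min–Max Regret Independent Sets below Ratio 2 Is NP-Hard on Chordal Graphs and Unique-Games-Hard on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the min–max regret variant of the maximum weighted independent set (MWIS) problem under interval uncertainty. Whenever the conventional MWIS problem is solvable in polynomial time, the average scenario yields a 2-approximation for this variant. We ask whether any efficient algorithm can do better on chordal graphs or on bipartite graphs, two classes whose intersection is the class of forests. As the main result, it is proved that no constant ratio below 2 is achievable in polynomial time on chordal graphs unless P = NP. The proof rests on an error-correcting code of polynomial length that can be list-decoded by tree automata of polynomial size. Next, assuming also the Unique Games Conjecture, the same bound is proved for bipartite graphs of maximum degree 3 and of girth at least any fixed constant. Both results hold with polynomially bounded weights and intervals of length at most 1.

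**Keywords:** independent set; robust optimization; interval uncertainty; chordal graph; bipartite graph; hardness of approximation; tree automaton

## 1. Introduction

An *independent set* in an undirected graph is a set of pairwise non-adjacent vertices. The conventional maximum weighted independent set (MWIS) problem asks for such a set with the largest total vertex weight. A graph is *chordal* if it has no induced cycle of length greater than three, and *bipartite* if it has no odd cycle [1]. A graph has both properties exactly when it is a forest. Either property alone makes the conventional MWIS problem solvable in polynomial time [2,3].

In *robust optimization* [4,5], the weights are not known exactly. Under *interval uncertainty*, each vertex has an interval of possible weights, and a scenario selects one value from every interval. The regret of an independent set under a scenario is the amount by which its weight falls short of the optimum for that scenario. The *min–max regret* variant asks for an independent set whose largest regret is as small as possible.

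The standard approximation method solves the conventional problem for the *average scenario*, which consists of the midpoints of the intervals. Kasperski and Zieliński [6] showed that this method has ratio 2. The robust MWIS problem was studied on interval graphs in [7,8]. In [8], its min–max regret variant was proved NP-hard, and the question of a ratio better than 2 was raised. Klobučar and Manger [9] then asked whether trees are as helpful in the robust setting as in the conventional one. They proved NP-hardness on trees and exhibited a tree on which the average scenario loses exactly the factor 2. They also proposed a local search that improves this solution in experiments.

The reductions in [8,9] start from the partition problem, so they exclude no constant ratio greater than 1. The example in [9] concerns one particular algorithm. These results therefore do not tell whether the factor 2 belongs to the algorithm or to the problem. We decide this question for the two classes obtained by keeping just one of the two properties of a forest.

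- On chordal graphs, no polynomial-time algorithm has a constant ratio below 2, unless P = NP (Theorem 2). This class contains both trees and interval graphs.
- On bipartite graphs, the same is true if the Unique Games Conjecture [10] is also assumed (Theorem 3). The graphs may have maximum degree 3 and look like trees within any fixed distance from every vertex.

A proof of the Unique Games Conjecture has been announced in a recent preprint [11]. We keep the conjecture as an explicit hypothesis of Theorem 3. Theorem 2 does not use it.

The closest lower bounds that we know of in the literature are those of [12]. There, the interval min–max regret assignment problem is shown to be hard to approximate below 4/3 under the Unique Games Conjecture. For the spanning tree problem, a bound of about 1.0025 is obtained under P ≠ NP. Our bounds meet the general upper bound 2. On chordal graphs, this happens even though the conventional problem needs only dynamic programming over a tree.

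That simplicity is the main obstacle in the proof. The maximal regret of a given solution is itself computed by dynamic programming, and the worst alternative has to expose a flaw in the solution by gaining almost a factor 2. We achieve this by letting the alternatives carry out list decoding of an error-correcting code.

Several ingredients come from other areas. Recursive decoding of tensor codes in small space appears in [13], where the decoder is randomized, uses polylogarithmic space and returns one answer. We need logarithmic-size states, no randomness, and an error fraction close to 1. For that purpose we use the counters of Misra and Gries [14] and the merging of counters and samples, as in [15]. The bipartite reduction uses the analysis of monotone functions introduced into hardness proofs by Dinur and Safra [16] and applied to unique games by Khot and Regev [17].

Section 2 fixes the notation and gives two preliminary facts. Section 3 constructs the decoder and derives a hardness result for tree automata. Section 4 transfers that result to chordal graphs. Section 5 treats bipartite graphs, and Section 6 concludes the paper.

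## 2. Min–Max Regret Variant

Let every vertex $v$ of a graph have an interval $[l_v,u_v]$ with non-negative integer endpoints. We call $u_v-l_v$ the length of the interval. Following [9], $F(X,s)$ denotes the weight of an independent set $X$ under scenario $s$, and $F^*(s)$ denotes the conventional optimum under $s$. Sums over sets are abbreviated, e.g., $u(X)=\sum_{v\in X}u_v$.

**Definition 1.** *The maximal regret of an independent set $X$ is $R(X)=\max_s\,(F^*(s)-F(X,s))$. The minimum of $R(X)$ over all independent sets is denoted by $opt_D$. An algorithm has ratio $\beta$ if it always returns an independent set $X$ with $R(X)\le \beta\cdot opt_D$.*

For fixed $X$ and $Y$, the difference $F(Y,s)-F(X,s)$ is largest when the vertices of $X$ take their lower weights and all others take their upper weights. Therefore

$$R(X)=\max_Y\,\big(u(Y\setminus X)-l(X\setminus Y)\big), \tag{1}$$

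where $Y$ ranges over independent sets. In particular, $R(X)$ is obtained by solving one conventional instance. On chordal and bipartite graphs this takes polynomial time.

The next claim follows from [8, Theorem 8], whose proof is valid for all graphs, together with the conventional algorithms in [2,3].

**Proposition 1.** *On chordal graphs and on bipartite graphs, the algorithm based on the average scenario runs in polynomial time and has ratio 2.*

Both of our reductions specify weights in the following way. Each vertex gets a positive integer *size* $\kappa_v$ and a *reduced interval* $[l'_v,u'_v]$ with integer endpoints of any sign. An independent set is called *full* if its total size is the largest possible. Put

$$\Delta(X,Y)=u'(Y\setminus X)-l'(X\setminus Y).$$

**Proposition 2.** *Let $W=\sum_v(|l'_v|+|u'_v|)$ and $M=2W+1$. If every vertex $v$ has the interval $[M\kappa_v+l'_v,\;M\kappa_v+u'_v]$, then all weights are positive and*

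$$opt_D=\min_{X\text{ full}}\ \max_{Y\text{ full}}\ \Delta(X,Y).$$

**Proof.** Positivity follows from $M>W$. The expression maximized in (1) equals $M(\kappa(Y)-\kappa(X))+\Delta(X,Y)$, and $|\Delta(X,Y)|\le W$. If $X$ is not full, any full $Y$ shows that $R(X)>W$. If $X$ is full, every non-full $Y$ gives a negative value, while $Y=X$ gives zero. In that case $R(X)=\max_{Y\text{ full}}\Delta(X,Y)\le W$. □

## 3. Decoding by Tree Automata

We use nondeterministic automata that work on one fixed tree.

**Definition 2.** *A tree automaton over an alphabet $\Gamma$ consists of:*

- *a rooted tree in which every internal node has one or two children;*
- *a finite set of states for every node, equal to $\Gamma$ at the leaves;*
- *a set of transitions for every internal node, each specifying a state of that node and a state of each child.*

*A run assigns states to all nodes so that a transition is obeyed at every internal node. The word of the run is its restriction to the leaves. If some root states are declared accepting, a word is accepted when it has a run with an accepting root state.*

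An automaton is given by listing all its states and transitions. For two words $x$ and $y$, let $\operatorname{agr}(x,y)$ be the number of leaves at which they agree.

Next we describe the code. Fix an integer $L\ge2$, and let $N$ be sufficiently large. Logarithms are binary, and constants in asymptotic notation may depend on $L$. Put

$$r=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad h=\lceil \log N/\log r\rceil .$$

Let $q=2^b$ be the smallest power of two with $q\ge L^2rh$, and let $n=q^h$. Then $b=O(\log\log N)$ and $h=O(\log N/\log\log N)$, so that $n=N^{O(1)}$.

Let $\mathbb F$ be the field with $q$ elements, and fix a subset $H\subseteq\mathbb F$ of size $r$. Note that $|H^h|\ge N$. Words will be functions $\mathbb F^h\to\mathbb F$. A *codeword* is a word given by a polynomial of degree less than $r$ in each variable. By interpolation, every function $H^h\to\mathbb F$ extends to a codeword. This is the usual low-degree extension.

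**Proposition 3.** *For every $z\in H^h$, one can construct in time $N^{O(1)}$ a tree automaton $\mathcal A_z$ over $\mathbb F$. Its tree has the leaf set $\mathbb F^h$ and does not depend on $z$. Each root state carries a list of at most $L$ elements of $\mathbb F$, and the following holds.*

*(a) Every word has a run.*

*(b) If a run on a word $y$ produces the list $\Lambda$, then every codeword $P$ with $P(z)\notin\Lambda$ satisfies $\operatorname{agr}(P,y)\le 2n/L$.*

**Proof.** The automaton eliminates the variables one at a time. In each step it guesses $L$ univariate polynomials and counts the evidence for each of them exactly. It uses a small sample to check that no other polynomial has much more evidence.

*The tree.* There is a *main node* for every sequence $\alpha\in\mathbb F^j$, $0\le j\le h$. The empty sequence is the root, and the sequences of length $h$ are the leaves. A main node $\alpha$ with $j<h$ has one child. That child is the top of a complete binary tree of depth $b$ consisting of *auxiliary nodes*. The $q$ bottom nodes of this binary tree are indexed by $t\in\mathbb F$, and the only child of the bottom node $t$ is the main node $\alpha t$. Thus there are $n_\alpha=q^{h-j}$ leaves below $\alpha$.

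*The states.* A state of an internal main node $\alpha$ is a *summary*. This is a function $w:\mathbb F\to\mathbb Z_{\ge0}$ with at most $L$ non-zero values and with sum $|w|\le n_\alpha$. A letter $a$ at a leaf is identified with the summary equal to 1 at $a$ and to 0 elsewhere. The list of a root state is its support.

Let $\Pi$ be the set of the $q^r$ univariate polynomials over $\mathbb F$ of degree less than $r$. For a non-negative mass function $\nu$ on $\mathbb F^2$, let $|\nu|$ be its total mass. For $p\in\Pi$, let $\nu(p)=\sum_t\nu(t,p(t))$ be the mass on the graph of $p$. Put

$$\delta=\frac1{2L(b+1)},\qquad K=\frac{rb+1}{\delta^2}.$$

A state of an auxiliary node consists of:

- polynomials $p_1,\dots,p_L\in\Pi$, not necessarily distinct;
- counters $\mu_0,\mu_1,\dots,\mu_L\in\{0,\dots,n\}$;
- a *sample*, i.e., a sequence of $K$ points of $\mathbb F^2$.

The *sketch* $\varphi$ of this state is the mass function that puts mass $\mu_0/K$ on each entry of the sample. The *class* of a point $(t,a)$ is the least $i$ with $p_i(t)=a$, or 0 if there is no such $i$.

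*The transitions.* Consider the binary tree below a main node $\alpha\in\mathbb F^j$. A transition is allowed exactly when the corresponding rule holds.

1. *Bottom node $t$.* Let $w_t$ be the summary of its child, and give each point $(t,a)$ the mass $w_t(a)$. For $0\le i\le L$, the counter $\mu_i$ must equal the mass of class $i$. If $\rho_t$ denotes the restriction of this mass to class 0, then $|\varphi(p)-\rho_t(p)|\le\delta\mu_0$ must hold for all $p\in\Pi$.

2. *Auxiliary node with two children.* All three states must have the same polynomials. Each counter must be the sum of the corresponding counters of the children. If $\varphi'$ and $\varphi''$ are the sketches of the children, then $|\varphi(p)-\varphi'(p)-\varphi''(p)|\le\delta\mu_0$ must hold for all $p\in\Pi$.

3. *Main node $\alpha$.* Take the state of its child, and put $\bar\mu=\min\{\mu_1,\dots,\mu_L\}$. It is required that

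$$\varphi(p)\le\bar\mu+\frac{\mu_0}{2L}\quad\text{for all }p\in\Pi, \tag{2}$$

and that the summary at $\alpha$ is

$$w(a)=\sum_{1\le i\le L:\ p_i(z_{j+1})=a}(\mu_i-\bar\mu). \tag{3}$$

*The size.* The tree has $O(n)$ nodes. A main node has at most $(q(n+1))^L$ states, and an auxiliary node has $q^{rL+2K}(n+1)^{L+1}$ states. Since $K=O(rb^3)$,

$$q^{rL+2K}=2^{O(rb^4)}=N^{o(1)}.$$

We can therefore list all transitions in time $N^{O(1)}$, by testing all pairs and triples of states against all $p\in\Pi$.

*Two consequences of the rules.* Suppose that the nodes $\alpha t$ have summaries $w_t$, and that rules 1 and 2 hold in the binary tree below $\alpha$. Put $\omega(t,a)=w_t(a)$, and let $\rho$ be the restriction of $\omega$ to class 0. At the top auxiliary node, $\mu_i$ is the total $\omega$-mass of class $i$. On each of the $b+1$ levels of the binary tree, the class-0 counters add up to this top value $\mu_0$. So each level contributes an error of at most $\delta\mu_0$, and the top sketch satisfies

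$$|\varphi(p)-\rho(p)|\le(b+1)\delta\mu_0=\frac{\mu_0}{2L}\quad\text{for all }p\in\Pi. \tag{4}$$

Moreover, the function (3) has at most $L$ non-zero values, and

$$|\omega|-|w|=\mu_0+L\bar\mu. \tag{5}$$

In particular $|w|\le|\omega|\le n_\alpha$, so $w$ is a valid summary.

*Proof of (a).* We first note that, for every mass function $\nu$, some sketch $\varphi$ of total mass $|\nu|$ satisfies $|\varphi(p)-\nu(p)|\le\delta|\nu|$ for all $p\in\Pi$. This is trivial if $|\nu|=0$. Otherwise, draw $K$ points independently from $\nu/|\nu|$. By Hoeffding's inequality, the probability that the bound fails for some $p$ is at most

$$2q^re^{-2\delta^2K}=2^{rb+1}e^{-2(rb+1)}<1.$$

Now we build a run from the leaves upwards. Suppose that the summaries at all nodes $\alpha t$ have been chosen. Select $p_1,\dots,p_L$ greedily, so that the graph of $p_i$ covers as much $\omega$-mass as possible outside the graphs of $p_1,\dots,p_{i-1}$. This determines all counters, and samples satisfying rules 1 and 2 exist by the preceding paragraph. The greedy choice gives $\rho(p)\le\mu_i$ for all $p\in\Pi$ and $i\ge1$. Thus $\rho(p)\le\bar\mu$, and (2) follows from (4). The run therefore extends to $\alpha$.

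*Proof of (b).* Fix any run on $y$ and any codeword $P$. For a main node $\alpha\in\mathbb F^j$, put $a_\alpha=P(\alpha,z_{j+1},\dots,z_h)$. Let $A_\alpha$ be the number of leaves below $\alpha$ at which $P$ and $y$ agree. We claim that the summary $w$ at $\alpha$ satisfies

$$A_\alpha\le w(a_\alpha)+\frac{n_\alpha-|w|}{L}+(h-j)\frac{Lr}{q}\,n_\alpha. \tag{6}$$

At a leaf, both sides equal $w(a_\alpha)$. Let $j<h$, and suppose that (6) holds at all nodes $\alpha t$. The polynomial $p(t)=P(\alpha,t,z_{j+2},\dots,z_h)$ belongs to $\Pi$. It satisfies $p(t)=a_{\alpha t}$ and $p(z_{j+1})=a_\alpha$. Summing (6) over the nodes $\alpha t$ gives

$$A_\alpha\le\omega(p)+\frac{n_\alpha-|\omega|}{L}+(h-j-1)\frac{Lr}{q}\,n_\alpha. \tag{7}$$

It remains to estimate $\omega(p)$. Each point has mass at most $n_\alpha/q$, and the graphs of two distinct members of $\Pi$ share fewer than $r$ points. Hence the classes $i\ge1$ with $p_i\ne p$ together contribute at most $Lrn_\alpha/q$. For the remaining contribution there are two cases.

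- The polynomial $p$ is not among $p_1,\dots,p_L$. Then only class 0 remains. By (2) and (4), it contributes $\rho(p)\le\bar\mu+\mu_0/L$.
- We have $p=p_i$, with $i$ the least such index. Then the graph of $p$ has no point of class 0 or of a class greater than $i$. Only class $i$ remains. By (3), it contributes $\mu_i\le w(a_\alpha)+\bar\mu$.

In both cases, (5) yields

$$\omega(p)\le w(a_\alpha)+\frac{|\omega|-|w|}{L}+\frac{Lr}{q}\,n_\alpha .$$

Substituting this into (7) proves (6).

At the root, $a_\alpha=P(z)$. If this value is not on the list, then $w(a_\alpha)=0$, and (6) gives

$$\operatorname{agr}(P,y)\le \frac nL+\frac{hLr}{q}\,n\le\frac{2n}L.\qquad\square$$

We combine the decoder with the following standard consequence of the PCP theorem [18] and parallel repetition [19]. For every $\gamma>0$ there is a finite label set $\Sigma$ for which this *label cover* problem is NP-hard.

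**Instance:** a bipartite graph $(V,E)$ with a constraint $C_e\subseteq\Sigma^2$ for each edge $e=(v,v')$. A labeling $\psi:V\to\Sigma$ satisfies $e$ if $(\psi(v),\psi(v'))\in C_e$.

**Task:** distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies at most a fraction $\gamma$ of them.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given a tree automaton with $n$ leaves over an alphabet of size $q\ge4$, where the alphabet is part of the input, it is NP-hard to distinguish the following cases.*

- *"Yes": there is a word $x$ such that $\operatorname{agr}(x,y)\le\varepsilon n$ for every accepted word $y$.*
- *"No": every word is accepted.*

**Proof.** Put $L=\lceil2/\varepsilon\rceil$, and take a label cover instance with $\gamma=1/(2L^2)$. Apply Proposition 3 with $N=|V|$. After adding isolated vertices, we may assume that $N$ is sufficiently large, that $q\ge4$ and that $\Sigma\subseteq\mathbb F$. Identify $V$ with a subset of $H^h$.

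Our automaton $\mathcal A$ guesses an edge $e=(v,v')$ and runs $\mathcal A_v$ and $\mathcal A_{v'}$ on the same word. Formally, a state of an internal node consists of $e$ and of one state from each of the two automata. A transition uses the same $e$ at all internal nodes involved and obeys both automata. A root state with lists $\Lambda$ and $\Lambda'$ is accepting if $(\Lambda\times\Lambda')\cap C_e=\emptyset$. The construction takes polynomial time.

*The "yes" case.* Suppose that a labeling satisfies all edges, and extend it to a codeword $P$. Let $y$ be accepted by a run with the edge $e=(v,v')$ and the lists $\Lambda,\Lambda'$. Since $(P(v),P(v'))\in C_e$, we have $P(v)\notin\Lambda$ or $P(v')\notin\Lambda'$. By Proposition 3(b), $\operatorname{agr}(P,y)\le2n/L\le\varepsilon n$. So we can take $x=P$.

*The "no" case.* Suppose that every labeling satisfies at most a fraction $\gamma$ of the edges, and let $y$ be any word. By Proposition 3(a), we can fix a run of each $\mathcal A_v$ on $y$. Let $\Lambda_v$ be its list. Label the vertices independently, choosing the label of $v$ uniformly from $\Lambda_v\cap\Sigma$, or arbitrarily if that set is empty.

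If $\Lambda_v\times\Lambda_{v'}$ met $C_e$ for every edge $e=(v,v')$, the expected fraction of satisfied edges would be at least $1/L^2>\gamma$. This is impossible. Hence the two sets are disjoint for some edge, and that edge gives an accepting run on $y$. □

## 4. Chordal Graphs

The intersection graph of a family of subtrees of a tree is chordal [20]. Here two subtrees are adjacent if they share a node, so an independent set is a family of disjoint subtrees. We will represent runs of an automaton by partitions of a tree into subtrees. As in [8,9], a choice at the root separates two types of solutions.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm has ratio $2-\varepsilon$ for the min–max regret MWIS problem on chordal graphs under interval uncertainty. This holds even if all weights are polynomially bounded and all intervals have length at most 1.*

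**Proof.** Take an automaton from Theorem 1, applied with $\varepsilon/2$. Let $T$ be its tree and $\Gamma$ its alphabet. Add a new state $*$ to every node, including the leaves. At every internal node, add one transition in which all states equal $*$. Number the states of each node $t$ as $1,\dots,k_t$.

*The host tree.* Replace each node $t$ of $T$ by a path $t_0,t_1,\dots,t_{k_t}$. For every child $c$ of $t$, join $t_{k_t}$ to $c_0$. If $t$ is a leaf, attach to $t_{k_t}$ one pendant node $\langle t,a\rangle$ for every $a\in\Gamma$. A state $\sigma$ of $t$ splits the path of $t$ into two non-empty parts,

$$\operatorname{Up}(t,\sigma)=\{t_0,\dots,t_{\sigma-1}\},\qquad \operatorname{Low}(t,\sigma)=\{t_\sigma,\dots,t_{k_t}\}.$$

*The graph.* Let $G$ be the intersection graph of the following subtrees, called *tiles*.

- *Root tiles:* $\operatorname{Up}(t,\sigma)$, where $t$ is the root and $\sigma$ is an accepting state or $*$.
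- *Transition tiles:* $\operatorname{Low}(t,\sigma)\cup\bigcup_c\operatorname{Up}(c,\sigma_c)$, for every transition with state $\sigma$ at $t$ and states $\sigma_c$ at its children $c$.
- *Leaf tiles:* for every leaf $t$ and letter $a$, the two sets $\operatorname{Low}(t,a)\cup\{\langle t,a\rangle\}$ and $\operatorname{Low}(t,*)\cup\{\langle t,a'\rangle:a'\ne a\}$.
- *Singletons:* $\{\langle t,a\rangle\}$, for every pendant node.

The size of a tile is its number of nodes. Each singleton has the reduced interval $[0,1]$. The root tile of the state $*$ has the reduced interval $[(q-3)n,(q-3)n]$. All other tiles have $[0,0]$. The actual intervals are those of Proposition 2. The graph $G$ is chordal, it is constructed in polynomial time, and its intervals obey the stated restrictions.

*The full independent sets.* Consider a partition of the host tree into tiles. A tile that meets the path of $t$ meets it in an upper part or in a lower part. Every upper part contains $t_0$ but not $t_{k_t}$, and every lower part contains $t_{k_t}$ but not $t_0$. So the partition splits this path into $\operatorname{Up}(t,\sigma_t)$ and $\operatorname{Low}(t,\sigma_t)$ for a unique state $\sigma_t$.

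The transition tiles force the states $\sigma_t$ to form a run. The root tile forces the root state to be accepting or $*$. Pendant nodes not covered by leaf tiles must be covered by singletons. Hence there are exactly two types of partitions.

**Type 1:** All states equal $*$. For some word $x$, the chosen singletons are the nodes $\langle t,x_t\rangle$. Every word $x$ occurs in this way.

**Type 2:** The states form an accepting run on a word $y$. The chosen singletons are all nodes $\langle t,a\rangle$ with $a\ne y_t$. Every accepted word $y$ occurs in this way.

Since partitions exist, they are precisely the full independent sets of $G$.

*The regrets.* We need three values of $\Delta$.

- Let $X$ and $Y$ be of type 1, with words $x$ and $y$. Then
$$\Delta(X,Y)=n-\operatorname{agr}(x,y)\le n. \tag{8}$$
- Let $X$ be of type 1 with word $x$, and $Y$ of type 2 with word $y$. At a leaf $t$, the set $Y\setminus X$ contains $q-1$ singletons if $x_t=y_t$, and $q-2$ otherwise. Thus
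$$\Delta(X,Y)=(q-2)n+\operatorname{agr}(x,y)-(q-3)n=n+\operatorname{agr}(x,y). \tag{9}$$
- Let $X$ be of type 2 and $Y$ of type 1, with the same word. Then
$$\Delta(X,Y)=n+(q-3)n\ge2n. \tag{10}$$

*The "yes" case.* Take the type 1 set whose word $x$ is provided by Theorem 1. By (8), (9) and Proposition 2, $opt_D\le(1+\varepsilon/2)n$.

*The "no" case.* Every word is accepted, so each full set has a full set of the other type with the same word. By (9), (10) and Proposition 2, $opt_D\ge2n$.

Finally, $(2-\varepsilon)(1+\varepsilon/2)<2$. An algorithm with ratio $2-\varepsilon$ would therefore return a set $X$ with $R(X)<2n$ exactly in the "yes" case. Since $R(X)$ is computable in polynomial time, this would imply P = NP. □

## 5. Bipartite Graphs

For bipartite graphs we work with closed sets. A set $X$ of nodes of a directed graph is *closed* if $t\in X$ implies $t'\in X$ for every arc $t\to t'$. A *closure instance* is a loopless directed graph with a reduced interval $[l'_t,u'_t]$ at every node. We put $R'(X)=\max_Y\Delta(X,Y)$, with $Y$ ranging over closed sets. The *value* of the instance is the minimum of $R'(X)$ over closed sets $X$. The next claim refines a standard correspondence between closed sets and independent sets.

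**Proposition 4.** *Fix $g\ge3$. A closure instance with polynomially bounded integer endpoints can be transformed in polynomial time into an MWIS instance whose $opt_D$ equals its value. The obtained graph is bipartite, has maximum degree at most 3, and has no cycle shorter than $g$. Its weights are polynomially bounded, and its intervals have length at most 1.*

**Proof.** Replace each node $t$, incident to $d_t$ arcs, by a directed cycle of length $g(1+d_t+u'_t-l'_t)$. Attach the old arcs to distinct nodes of this cycle, at mutual distance at least $g$ along it. Give one node of the cycle the interval $[l'_t,l'_t]$, give $u'_t-l'_t$ further nodes $[0,1]$, and give the others $[0,0]$. A closed set contains either all or none of such a cycle, so the value is unchanged.

Now all in-degrees and out-degrees are at most 2. The underlying undirected graph has no cycle shorter than $g$. Indeed, any cycle either is one of the new cycles or passes along one of them between two attachment nodes.

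Next, replace each node $t$ by two adjacent vertices $t^+$ and $t^-$ of size 1. The vertex $t^+$ inherits the reduced interval of $t$, and $t^-$ gets $[0,0]$. Replace each arc $t\to t'$ by an edge between $t^+$ and $(t')^-$. The graph is bipartite and has maximum degree at most 3. Contracting the edges $t^+t^-$ turns any cycle into a non-empty closed trail of no greater length, so no cycle is shorter than $g$.

The full independent sets contain one vertex of each pair. Such a selection is independent exactly when $\{t:t^+\text{ is selected}\}$ is closed. Proposition 2 completes the proof. □

We also need a property of monotone, i.e., coordinatewise non-decreasing, functions $f:\{0,1\}^k\to\{0,1\}$. Let $\mathbb E_p$ and $\Pr_p$ refer to independent coordinates that equal 1 with probability $p$. Without a subscript, $p=1/2$. A coordinate is *pivotal* at $x$ if flipping it changes $f(x)$. Put

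$$I_i(f)=2\,\mathbb E[f(x)(2x_i-1)].$$

For monotone $f$, this is the probability that coordinate $i$ is pivotal. Bessel's inequality and the definition give

$$\sum_i I_i(f)^2\le1,\qquad |I_i(f)-I_i(f')|\le2\Pr[f\ne f']. \tag{11}$$

The *total influence* of $f$ at $p$ is $\sum_i\Pr_p[i\text{ is pivotal}]$. We use two known results.

- *Margulis–Russo formula* (see [21]). For monotone $f$, the derivative of $\mathbb E_p[f]$ with respect to $p$ equals the total influence at $p$.
- *Friedgut's theorem* [22] (see also [16]). For all $I,\beta>0$ there is an integer $C\ge1$, independent of $k$, with the following property. If $p\in[1/2,3/4]$ and $f$ has total influence at most $I$ at $p$, then $\Pr_p[f\ne f']\le\beta$ for some Boolean function $f'$ depending on at most $C$ coordinates.

The following consequence is in the spirit of [16].

**Proposition 5.** *For every $\delta\in(0,1/4]$ there is $\tau>0$, independent of $k$, with the following property. If $f$ is monotone, $\mathbb E[f]\ge\delta$ and $\mathbb E_{1/2+\delta}[f]\le1-\delta$, then $I_i(f)\ge\tau$ for some $i$.*

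**Proof.** By the mean value theorem and the Margulis–Russo formula, the total influence is at most $1/\delta$ at some $p\in[1/2,1/2+\delta]$. Friedgut's theorem gives a function $f'$ with $\Pr_p[f\ne f']\le\delta^2/4$ that depends on a set $J$ of at most $C=C(\delta)$ coordinates.

We have $\Pr_p[f'=0]\ge\delta/2$, and hence $\Pr_p[f=1\mid f'=0]\le\delta/2$. Thus $f$ has conditional mean at most $\delta/2$ for some assignment to $J$. By monotonicity, this remains true if the assignment is replaced by zeros and $p$ is lowered to $1/2$.

Since $\mathbb E[f]\ge\delta$, a uniform assignment to the coordinates outside $J$ leaves a non-constant function on $J$ with probability at least $\delta/2$. Every such function has a pivotal coordinate at some point. Therefore $\sum_{i\in J}I_i(f)\ge2^{-C}\delta/2$, and we can take $\tau=\delta/(C2^{C+1})$. □

The Unique Games Conjecture [10] states that for every $\eta>0$ there is $k$ such that the following problem is NP-hard.

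**Instance:** a bipartite multigraph with sides $A,B$ and edge set $E$, together with a permutation $\pi_e$ of $\{1,\dots,k\}$ for each edge $e=(a,b)$. A labeling $\psi:A\cup B\to\{1,\dots,k\}$ satisfies $e$ if $\pi_e(\psi(a))=\psi(b)$.

**Task:** distinguish the case where some labeling satisfies at least a fraction $1-\eta$ of the edges ("yes") from the case where every labeling satisfies at most a fraction $\eta$ ("no").

**Theorem 3.** *Assume the Unique Games Conjecture, and fix $\varepsilon\in(0,1)$ and $g\ge3$. Unless P = NP, no polynomial-time algorithm has ratio $2-\varepsilon$ for the min–max regret MWIS problem on bipartite graphs under interval uncertainty. This holds even if the maximum degree is at most 3, no cycle is shorter than $g$, all weights are polynomially bounded, and all intervals have length at most 1.*

**Proof.** Choose a rational $\delta\in(0,1/4]$ so small that

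$$(2-\varepsilon)\left(\tfrac12+3\delta\right)<1-3\delta. \tag{12}$$

Take $\tau$ from Proposition 5, and put

$$\lambda=\lceil8/(\delta\tau)\rceil,\qquad\eta=\min\{\delta/\lambda,\ \delta\tau^2/9\}.$$

Consider a unique game with this $\eta$. Below, $\operatorname{avg}_e$ denotes the average over its edges $e=(a,b)$. For $x\in\{0,1\}^k$, define $x^e$ by $x^e_{\pi_e(i)}=x_i$.

*The directed graph.* There are two kinds of nodes.

- A node $(v,x)$ for each $v\in A\cup B$ and $x\in\{0,1\}^k$. It has arcs to all nodes $(v,x')$ with $x'\ge x$ and $x'\ne x$.
- A node $(e,x)$ for each edge $e=(a,b)$ and $x\in\{0,1\}^k$. It receives arcs from $(a,x)$ and $(b,x^e)$.

For a closed set $X$, let $f_v(x)$ indicate whether $(v,x)\in X$, and let $o_e(x)$ indicate whether $(e,x)\in X$. Write $f_e(x)=f_b(x^e)$. Closedness means that every $f_v$ is monotone and that $o_e\ge\max\{f_a,f_e\}$.

*The intervals.* Define $c(X)=c_1(X)+c_2(X)$, where

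$$c_1(X)=2\operatorname{avg}_e\big(\mathbb E_{1/2+\delta}[f_a]-\mathbb E[f_a]\big),\qquad c_2(X)=\lambda\operatorname{avg}_e\mathbb E[2o_e-f_a-f_e].$$

For closed $X$ we have $c_1(X)\ge0$ and

$$c_2(X)\ge\lambda\operatorname{avg}_e\Pr[f_a\ne f_e]\ge 0. \tag{13}$$

The first inequality in (13) is an equality if $o_e=\max\{f_a,f_e\}$ for all $e$.

The function $c$ is linear in the indicators, so $c(X)=\sum_{t\in X}c(t)$ for suitable coefficients $c(t)$. For a node $t=(a,x)$ with $a\in A$, put $d(t)=2^{-k}\deg(a)/|E|$. For all other nodes put $d(t)=0$. Give each node $t$ the reduced interval $[-c(t)-d(t),\,-c(t)+d(t)]$. Then

$$\Delta(X,Y)=c(X)-c(Y)+d(X\,\triangle\,Y), \tag{14}$$

where $\triangle$ denotes symmetric difference. If $Y$ has the functions $f'_v$, the last term equals $\operatorname{avg}_e\Pr[f_a\ne f'_a]$.

*The "yes" case.* Let $\psi$ satisfy at least a fraction $1-\eta$ of the edges. Define $X$ by $f_v(x)=x_{\psi(v)}$ and $o_e=\max\{f_a,f_e\}$. On satisfied edges $f_a=f_e$, so $c(X)\le2\delta+\lambda\eta\le3\delta$.

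Let $Y$ be any closed set. For $a\in A$, pair the points of $\{0,1\}^k$ that differ only in coordinate $\psi(a)$. A monotone function cannot disagree with $f_a$ at both points of a pair. Hence $d(X\triangle Y)\le1/2$. Since $c(Y)\ge0$, formula (14) gives

$$R'(X)\le\tfrac12+3\delta.$$

*The "no" case.* We show that $R'(X)\ge1-3\delta$ for every closed $X$. The choice $Y=\emptyset$ gives $R'(X)\ge c(X)$, so we may assume $c(X)\le1$. Put $m_v=\mathbb E[f_v]$ and $m_v^+=\mathbb E_{1/2+\delta}[f_v]$. Call $a\in A$ *slow* if $m_a\ge\delta$ and $m_a^+\le1-\delta$.

We first claim that less than a fraction $\delta$ of the edges have a slow endpoint $a$. Suppose otherwise. By (13) and Markov's inequality, the fraction of edges with $\Pr[f_a\ne f_e]>\tau/4$ is at most $4/(\lambda\tau)\le\delta/2$. So at least a fraction $\delta/2$ of the edges are *good*, meaning that $a$ is slow and $\Pr[f_a\ne f_e]\le\tau/4$.

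Label each slow $a$ by a coordinate $i$ with $I_i(f_a)\ge\tau$, which exists by Proposition 5. Label each $b\in B$ by a uniformly random member of $\{j:I_j(f_b)\ge\tau/2\}$. By (11), this set has at most $4/\tau^2$ members. Labels left undefined are chosen arbitrarily. On a good edge, (11) shows that the label $i$ of $a$ satisfies

$$I_{\pi_e(i)}(f_b)=I_i(f_e)\ge\tau/2.$$

Thus each good edge is satisfied with probability at least $\tau^2/4$. The expected fraction of satisfied edges is at least $\delta\tau^2/8>\eta$. This contradiction proves the claim.

Next we construct a random closed set $Y$. Choose $\theta$ uniformly from $[0,1]$. Let $f'_v$ be the constant 1 if $m_v<\theta$, and the constant 0 otherwise. Include only those nodes $(e,x)$ that closedness requires. Then $c_1(Y)=0$, and the expected value of $c_2(Y)$ is

$$\lambda\operatorname{avg}_e|m_a-m_b|\le\lambda\operatorname{avg}_e\Pr[f_a\ne f_e]\le c_2(X).$$

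The expected value of $\Pr[f_a\ne f'_a]$ is $(1-m_a)^2+m_a^2=1-2m_a(1-m_a)$. Averaging (14) over $\theta$ therefore gives

$$R'(X)\ge1-2\operatorname{avg}_e\big[m_a(1-m_a)-(m_a^+-m_a)\big].$$

We bound the expression in brackets.

- If $m_a<\delta$, it is at most $\delta$.
- If $m_a^+>1-\delta$, it is at most $(1-m_a)-(m_a^+-m_a)<\delta$.
- Otherwise $a$ is slow, and it is at most $1/4$.

By the claim, $R'(X)\ge1-2(\delta+\delta/4)\ge1-3\delta$.

*The MWIS instance.* The numbers $k,\delta,\lambda$ are constants. Multiplying all endpoints by a suitable constant multiple of $|E|$ therefore makes them polynomially bounded integers. Proposition 4 then produces a graph of the required kind. By (12), running an algorithm with ratio $2-\varepsilon$ and computing the maximal regret of its output would distinguish the two cases. □

## 6. Conclusions

We have determined the best constant approximation ratio for the min–max regret MWIS problem under interval uncertainty on two extensions of trees. On chordal graphs it equals 2 unless P = NP. On bipartite graphs it equals 2 if the Unique Games Conjecture is also assumed, even when the graphs have maximum degree 3 and no short cycles. The same statements hold for the min–max regret vertex cover problem, since a vertex cover and its complementary independent set have equal regret under every scenario.

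Under these assumptions, no polynomial-time refinement of the average scenario solution can guarantee a smaller constant on either class. This includes any polynomial-time version of the local search from [9], although such methods may still help on typical instances. Because the weights in our instances are polynomially bounded, pseudo-polynomial time does not help either.

Our reductions give no lower bound for trees themselves or for interval graphs, so they do not answer the question of [8] on the latter class. It would be interesting to know whether the ratio 2 remains optimal on intersection graphs of paths in a tree, or on planar bipartite graphs.
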